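# Fully non-convex minimax theorems on finite-dimensional compact spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove two minimax theorems for functions $f:X\times Y\to\mathbf R$ which need not be quasi-convex or quasi-concave in either variable. They contain the two theorems obtained by Ricceri when $Y$ is a real interval. In the first one, $Y$ is a finite-dimensional compact Hausdorff space, with no local regularity, and the sublevel sets of $f(\cdot,y)$ may have non-trivial $k$-th homology for a $k$-dimensional set of parameters $y$. This bound is sharp, and the result fails on the Hilbert cube. A three critical points theorem is derived.

Sion's theorem ([15]) obtains the equality
$$\sup_Y\inf_Xf=\inf_X\sup_Yf\tag{1}$$
from compactness, semicontinuity, quasi-convexity in $x$ and quasi-concavity in $y$. In [11] and [13], Ricceri replaced quasi-convexity with topological conditions. In [14], he removed quasi-concavity as well, asking instead that the global maxima of $f(x,\cdot)$ form a connected set. There, $X$ is an arbitrary topological space, but $Y$ has to be a real interval, and an example shows that the results are false when $Y$ is a circle.

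The aim of this paper is to remove the restriction on $Y$ while leaving $X$ arbitrary.

All spaces $X,Y$ are non-empty, and coefficients are rational. For $k\ge0$, we denote by $\tilde H_k$ reduced singular homology (zero for the empty set) and by $\check H^k$ reduced Čech cohomology. A non-empty compact Hausdorff space is *acyclic* if all its groups $\check H^k$ vanish. Dimension means covering dimension, with $\dim\emptyset=-1$. For $E\subseteq Y$, we put
$$\operatorname{rd}E=\sup\{\dim Z: Z\subseteq E,\ Z\text{ compact}\}.$$
A *dendrite* is a locally connected metric continuum containing no simple closed curve. As in [14], a function is *relatively inf-compact* if each of its strict sublevel sets lies in a compact set. Finally, we write
$$L_r(y)=\{x\in X:f(x,y)<r\},\qquad F(y)=\Big\{x\in X:f(x,y)=\inf_Xf(\cdot,y)\Big\}.$$

Here are our two results, the first being the principal one.

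**THEOREM 1.** - *Let $X$ be a topological space and $Y$ a compact Hausdorff space of finite dimension $n$, with $\check H^n(Y)=0$ or $\tilde H_n(X)=0$. Let $f:X\times Y\to\mathbf R$ be upper semicontinuous, and let $x\mapsto\sup_Yf(x,\cdot)$ be lower semicontinuous. Suppose that:*

*$(a_1)$ for each $r\in\mathbf R$ and each integer $k$ with $0\le k<n$,*
$$\operatorname{rd}\{y\in Y:\tilde H_k(L_r(y))\ne0\}\le k\ ;$$

*$(b_1)$ for each $x\in X$, the global maxima of $f(x,\cdot)$ form an acyclic set.*

*Then (1) holds. If $Y$ is a dendrite, in particular a compact interval, $(a_1)$ can be weakened to:*

*$(a_1')$ for each $r\in\mathbf R$, $\operatorname{rd}\{y\in Y:L_r(y)\text{ is disconnected}\}\le0$.*

**THEOREM 2.** - *Let $Y\subseteq\mathbf R^n$ have non-empty interior and be the union of a non-decreasing sequence $\{Y_m\}$ of non-empty compact convex sets. Let $X$ be a topological space, Hausdorff if $n\geq2$, and let $f:X\times Y\to\mathbf R$ be continuous. Suppose that:*

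*$(a_2)$ for each $m$, the function $\inf_{y\in Y_m}f(\cdot,y)$ is relatively inf-compact;*

*$(b_2)$ for each $m$ and each $x\in X$, the global maxima of $f(x,\cdot)|_{Y_m}$ form an acyclic set;*

*$(c_2)$ for each integer $k$ with $0\le k<n$,*
$$\operatorname{rd}\{y\in\operatorname{int}Y:\check H^k(F(y))\neq0\}\le n-k-2\ .$$

*Then (1) holds.*

**REMARK 1.** - A non-empty compact subset of $\mathbf R$ is acyclic exactly when it is connected. A subset of a non-degenerate interval has $\operatorname{rd}\le0$ exactly when its complement is dense. Hence Theorem 1 contains Theorem 2 of [14]. Even on an interval it is more general, since the dense set may depend on $r$ and $f(\cdot,y)$ need not be continuous. The case $n=1$ of Theorem 2 contains Theorem 1 of [14].

In Theorem 1, whatever $X$ is, one can take as $Y$ any compact subset of $\mathbf R^n$ with non-empty interior. When $X$ is contractible, one can take any finite-dimensional compact Hausdorff space. Thus $Y$ need not be acyclic or locally connected, nor have the fixed point property.

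**REMARK 2.** - Among the earlier results without convexity, those of Debreu [5], Bourgin [3] and McClendon [9] concern contractible polyhedra, convex bodies and ANRs, respectively. Results such as König's [8] impose connectedness on intersections of level sets, whereas $(a_1)$ involves one sublevel set at a time.

Theorem 2 is nearer to the literature than Theorem 1. When all the sets $F(y)$ are acyclic, it follows from the fixed point theory for compositions of acyclic maps ([7]). The count in $(c_2)$ is that of Sklyarenko's form of the Vietoris–Begle theorem ([16]). Bourgin used conditions of this type, for both minima and maxima, when $X$ too is a finite-dimensional convex body.

**REMARK 3.** - We show that the hypotheses are sharp. Let $Y$ be a compact subset of a Hilbert space and let $Z\subseteq Y$ have at least two points. Put
$$X=Z\times\,]0,+\infty[\ ,\qquad f((z,t),y)=-t\|z-y\|^2 .$$
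This function is continuous, and $z$ is the only global maximum of $f((z,t),\cdot)$. The two sides of (1) are $-\infty$ and $0$. The set $L_r(y)$ has the homotopy type of $Z$ if $r>0$, and of $Z\setminus\{y\}$ if $r\le0$. We make three choices of $Y$ and $Z$.

(i) Let $Y$ be a convex body in $\mathbf R^n$, let $0\le k<n$, and let $Z\subseteq Y$ be any closed $(k+1)$-cell. Each $L_r(y)$ is contractible or, only for $y\in Z$, homotopy equivalent to the sphere $\mathbb S^k$. So no single bound in $(a_1)$ can be raised. More precisely, no set containing a $(k+1)$-cell is admissible as the exceptional set in degree $k$.

(ii) Let $Y$ be a disc and $Z$ a Warsaw circle. All the sets $L_r(y)$ are connected and have no singular homology in positive degrees. So, for $n=2$, connectedness cannot replace the vanishing of $\tilde H_0$.

(iii) Let $Z=Y=\{y\in\ell^2:0\le y_j\le1/j\text{ for all }j\}$. If $K\subseteq Y\setminus\{y\}$ is compact, there is $N$ such that each point of $K$ differs from $y$ in one of the first $N$ coordinates. Move the coordinate of index $N+1$ linearly to a fixed value other than $y_{N+1}$, and then move all the others to $0$. This contracts $K$ within $Y\setminus\{y\}$, a property familiar in selection theory (cf. [1], [18]). Hence $\tilde H_k(L_r(y))=0$ for all $k,r,y$. So finite dimensionality cannot be dropped from Theorem 1, even when $X,Y$ are convex and $f$ is concave in $y$.

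Next, the function $\langle x,y\rangle$ on $\mathbb S^n\times\mathbb S^n$ satisfies $(a_1)$ and $(b_1)$, but not (1). So the hypothesis in degree $n$ is needed. For $n=1$, this is the example of [14].

Finally, let $0\le k<n$, and let $Y=\mathbb B^{k+1}\times\mathbb B^{n-k-1}$ be a product of closed unit balls, with points $y=(y',y'')$. In both of the following cases, the two sides of (1) are $0$ and $1$.

(iv) Let $X=\mathbb B^{k+1}$ and $f(x,y)=\|x-y'\|^2$. Then $f$ is convex in $x$. The set of maxima of $f(x,\cdot)$ is convex, except for $x=0$, when it is $\mathbb S^k\times\mathbb B^{n-k-1}$. So no degree $k<n$ can be exempted in $(b_1)$ or $(b_2)$. In particular, connectedness is not enough there when $n\ge2$.

(v) Let $X=\mathbb S^k$ and $f(x,y)=\langle x,y'\rangle$. The sets of maxima are convex. The set $F(y)$ is a singleton unless $y'=0$, when it is $\mathbb S^k$. So no single bound in $(c_2)$ can be raised.

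Besides standard facts on cohomology ([6], [17]), we use the Vietoris–Begle theorem:

**THEOREM A** ([17], Theorem 6.9.15). - *A continuous surjection between compact Hausdorff spaces, all of whose fibres are acyclic, induces isomorphisms in Čech cohomology.*

The proofs in [14] rest on a coincidence principle for intervals ([11], Theorem 2.2). We follow the same plan, with Proposition 4 below in its place. Three preliminary propositions lead to it.

In Propositions 1–4, $X$ is a topological space and $Y$ a compact Hausdorff space. A *cover* is a finite open cover $\mathcal V=(V_i)_{i\in J}$ of $Y$. For $\sigma\subseteq J$, put $V_\sigma=\bigcap_{i\in\sigma}V_i$. The nerve $N(\mathcal V)$ consists of the non-empty sets $\sigma$ with $V_\sigma\neq\emptyset$, and we use oriented chains on it. A *strict shrinking* of $\mathcal V$ is a cover $(W_i)_{i\in J}$ with $\overline{W_i}\subseteq V_i$. One always exists, by normality. Given one, we put
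$$J(y)=\{i\in J:y\in\overline{W_i}\},$$
which is a simplex of $N(\mathcal V)$. For a singular chain $b$, the compact set $|b|$ is the union of the images of its simplices. For $\Omega\subseteq X\times Y$, we put $\Omega(y)=\{x:(x,y)\in\Omega\}$.

**PROPOSITION 1.** - *Let $k\ge0$, let $E\subseteq Y$ satisfy $\operatorname{rd}E\le k$, and let $\mathcal V=(V_i)_{i\in J}$ be a cover. For each $(k+1)$-simplex $\sigma$ of $N(\mathcal V)$, let $Z_\sigma\subseteq E\cap V_\sigma$ be closed in $V_\sigma$. Then there is a cover $(U_i)_{i\in J}$, with $U_i\subseteq V_i$, such that $U_\sigma\cap Z_\sigma=\emptyset$ for all these $\sigma$.*

PROOF. Take a strict shrinking $(W_i)$ and put
$$Z=\bigcup_\sigma\Big(Z_\sigma\cap\bigcap_{i\in\sigma}\overline{W_i}\Big).$$
This is a compact subset of $E$, so $\dim Z\le k$. Hence $Z$ is covered by relatively open sets $O_i\subseteq W_i\cap Z$ such that no point belongs to $k+2$ of them. The sets $U_i=W_i\setminus(Z\setminus O_i)$ are open and cover $Y$. If $\sigma$ has $k+2$ elements, then
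$$U_\sigma\cap Z_\sigma\subseteq U_\sigma\cap Z=\bigcap_{i\in\sigma}O_i=\emptyset .\qquad\triangle$$

The next proposition is a homological selection theorem. Results of this kind, without exceptional sets, are due to Banakh and Cauty [1] and Valov [19], after Uspenskij [18]. The idea of relaxing the hypotheses of a selection theorem on a set of small relative dimension comes from Michael and Pixley (see [10]).

**PROPOSITION 2.** - *Let $\dim Y=n<\infty$. Let $\Omega\subseteq X\times Y$ be open, with $\Omega(y)\ne\emptyset$ for all $y\in Y$, and suppose that*
$$\operatorname{rd}\{y\in Y:\tilde H_k(\Omega(y))\ne0\}\le k\qquad(0\le k<n).\tag{2}$$
*Then there are a cover $\mathcal V$, with $\dim N(\mathcal V)\le n$, and a chain map $c$ from $C_*(N(\mathcal V))$ to the singular complex $C_*(X)$, sending vertices to points, such that*
$$|c(\sigma)|\times V_\sigma\subseteq\Omega\tag{3}$$
*for every simplex $\sigma$.*

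PROOF. Call $(\mathcal V,c)$ a *$k$-section* if $c$ is a chain map defined on the $k$-skeleton of $N(\mathcal V)$ which sends vertices to points and satisfies (3) there. Suppose that a cover $\mathcal U$ refines $\mathcal V$, say $U_j\subseteq V_{\pi(j)}$. Then $(\mathcal U,c\circ\pi_\#)$ is again a $k$-section, since $U_\tau\subseteq V_{\pi(\tau)}$. Every cover has a refinement whose nerve has dimension at most $n$. So it suffices to construct an $n$-section.

Finitely many of the open sets $\{y:(x,y)\in\Omega\}$, $x\in X$, cover $Y$. This gives a $0$-section.

Let $(\mathcal V,c)$ be a $k$-section, with $k<n$. If $\sigma$ is a $(k+1)$-simplex and $y\in V_\sigma$, then $c(\partial\sigma)$ is a reduced $k$-cycle of $\Omega(y)$. Let $Z_\sigma$ be the set of those $y\in V_\sigma$ for which it does not bound in $\Omega(y)$. Since $\Omega$ is open, a chain lying in $\Omega(y)$ also lies in $\Omega(y')$ for all $y'$ near $y$. Hence $Z_\sigma$ is closed in $V_\sigma$. By (2) and Proposition 1, after shrinking $\mathcal V$ we may suppose that all the sets $Z_\sigma$ are empty.

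Take a strict shrinking $(W_i)$, and fix $y\in Y$. For each oriented $(k+1)$-simplex $\sigma\subseteq J(y)$, choose a chain $b(\sigma,y)$ in $\Omega(y)$ with
$$\partial b(\sigma,y)=c(\partial\sigma).$$
Choose an index $\pi(y)$ with $y\in W_{\pi(y)}$. Then choose an open neighbourhood $O_y\subseteq W_{\pi(y)}$ of $y$ which misses $\overline{W_i}$ for all $i\notin J(y)$, and which satisfies $|b(\sigma,y)|\times O_y\subseteq\Omega$ for the finitely many chains just chosen.

Finitely many sets $O_y$ form a cover $\mathcal O$, and $c'=c\circ\pi_\#$ is a $k$-section on it. Let $\tau=[y_0,\dots,y_{k+1}]$ be a simplex of $N(\mathcal O)$, with a fixed ordering of its vertices. If $\pi$ is not injective on $\tau$, then $c'(\partial\tau)=c(\partial\pi_\#\tau)=0$, and we put $c'(\tau)=0$. Otherwise, observe that $O_{y_0}$ meets each $W_{\pi(y_l)}$, so that $\pi(\tau)\subseteq J(y_0)$. We then put $c'(\tau)=b(\pi_\#\tau,y_0)$. In both cases, $\partial c'(\tau)=c'(\partial\tau)$ and $|c'(\tau)|\times O_\tau\subseteq\Omega$. Thus $(\mathcal O,c')$ is a $(k+1)$-section. $\triangle$

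Let $A^*(Y)$ be the Alexander–Spanier complex ([17], Chapter 6), which computes the unreduced Čech cohomology of $Y$. A function on $Y^{k+1}$ *vanishes near $y$* if it is zero on $O^{k+1}$ for some neighbourhood $O$ of $y$. The space $A^k(Y)$ consists of all functions $Y^{k+1}\to\mathbf Q$, modulo those vanishing near every point. We write $C^*(X)$ for the singular cochain complex. The following is an acyclic carrier argument.

**PROPOSITION 3.** - *Let $\Phi:X\to2^Y$ have closed graph and acyclic values. Then there is a cochain map $T:A^*(Y)\to C^*(X)$, with $T1=1$, such that $(Tu)(s)=0$ whenever $s$ is a singular $k$-simplex and $u\in A^k(Y)$ vanishes near each point of $\Phi(|s|)$.*

PROOF. For a singular simplex $s:\Delta^k\to X$, put
$$\Gamma_s=\{(t,y)\in\Delta^k\times Y:y\in\Phi(s(t))\}.$$
This is a compact Hausdorff space. It is acyclic, by Theorem A applied to its projection onto $\Delta^k$. Let $q_s:\Gamma_s\to Y$ be the other projection. If $s_i$ is the $i$-th face of $s$, the face inclusion induces a map $e_i:\Gamma_{s_i}\to\Gamma_s$ with $q_se_i=q_{s_i}$.

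By induction on $k$, we construct linear functionals $z_s$ on $A^k(\Gamma_s)$. For $k=0$, let $z_s$ be the evaluation at a point. For $k\ge1$, we require
$$z_s(\delta u)=\sum_{i=0}^k(-1)^iz_{s_i}(e_i^\#u)\qquad(u\in A^{k-1}(\Gamma_s)).\tag{4}$$
Such a functional exists provided that the right-hand side vanishes on cocycles. If $k=1$, a cocycle is constant, since $\Gamma_s$ is connected, and the two terms cancel. If $k\ge2$, a cocycle has the form $\delta w$, by acyclicity. Applying (4) to each $s_i$, we obtain a sum in which every face of codimension two occurs twice, with opposite signs. So the sum is zero, and the induction is complete.

Put $(Tu)(s)=z_s(q_s^\#u)$. Then $T1=1$, and (4) gives $T\delta=\delta T$. If $u$ vanishes near each point of $\Phi(|s|)=q_s(\Gamma_s)$, then $q_s^\#u=0$, and so $(Tu)(s)=0$. $\triangle$

We can now prove the coincidence principle. As in the classical proofs of the Lefschetz theorem (cf. [2], and also [1]), a trace is computed on a nerve. Here the chain map out of the nerve is supplied by the open set $\Omega$, and this is why neither space needs any local regularity.

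**PROPOSITION 4.** - *Let $Y$ and $\Omega$ be as in Proposition 2. Suppose that, for each $k=0,\dots,n$, at least one of the groups $\check H^k(Y)$, $\tilde H_k(X)$ is zero. Then $\Omega$ meets the graph of every multifunction $\Phi:X\to2^Y$ with closed graph and acyclic values.*

PROOF. Suppose that $\Omega$ misses the graph of $\Phi$. Take $\mathcal V=(V_i)_{i\in J}$ and $c$ from Proposition 2, and $T$ from Proposition 3. Write $N=N(\mathcal V)$. By (3),
$$\Phi(|c(\sigma)|)\cap V_\sigma=\emptyset\qquad(\sigma\in N).\tag{5}$$

Take a strict shrinking $(W_i)$ and a function $v:Y\to J$ with $y\in W_{v(y)}$ for all $y$. Regard a simplicial cochain $a\in C^k(N)$ as an alternating function on $J^{k+1}$, equal to zero on the tuples which do not span a simplex, and put
$$(Ra)(y_0,\dots,y_k)=a(v(y_0),\dots,v(y_k)).$$
On the neighbourhood $Y\setminus\bigcup_{i\notin J(y)}\overline{W_i}$ of a point $y$, the function $v$ takes its values in the simplex $J(y)$. Hence $R\delta a-\delta Ra$ vanishes near every point. So $R:C^*(N)\to A^*(Y)$ is a cochain map, and $R1=1$.

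Consider the endomorphism
$$\Lambda=c^\#\circ T\circ R$$
of the finite-dimensional complex $C^*(N)$. Let $a_\sigma$ be the basis cochain dual to an oriented simplex $\sigma$. If $y\notin V_\sigma$, then $\sigma\not\subseteq J(y)$, and so $Ra_\sigma$ vanishes near $y$. By (5) and Proposition 3,
$$(\Lambda a_\sigma)(\sigma)=(TRa_\sigma)(c(\sigma))=0 .$$
Thus $\Lambda$ has trace zero in each degree. By the Hopf trace formula, its Lefschetz number is $0$.

On the other hand, the map induced by $\Lambda$ on $H^k(N)$ factors through both the Čech cohomology of $Y$ and $H^k(X)=\operatorname{Hom}(H_k(X),\mathbf Q)$. It is therefore zero for $1\le k\le n$. For $k=0$, it factors through a one-dimensional space and fixes $1$, so its trace is $1$. Since $\dim N\le n$, the Lefschetz number is $1$, a contradiction. $\triangle$

We turn to the two theorems.

*Proof of Theorem 1.* Suppose that (1) fails, and choose a real number $r$ strictly between its two sides. The set $\Omega=\{(x,y):f(x,y)<r\}$ is open, and its sections $\Omega(y)=L_r(y)$ are non-empty. Let $\Phi(x)$ be the set of global maxima of $f(x,\cdot)$. The function
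$$(x,y)\mapsto f(x,y)-\sup_Yf(x,\cdot)$$
is upper semicontinuous, so $\Phi$ has closed graph. This graph misses $\Omega$, because $\sup_Yf(x,\cdot)>r$ for all $x$.

Assume $(a_1)$. We claim that $\tilde H_k(X)=0$ for $0\le k<n$. Let $z$ be a reduced $k$-cycle of $X$. Since $f$ is bounded above on the compact set $|z|\times Y$, there is $\rho$ such that $|z|\subseteq L_\rho(y)$ for all $y$. Since $\dim Y>k$, condition $(a_1)$ provides $y$ with $\tilde H_k(L_\rho(y))=0$. Hence $z$ bounds, as claimed. Degree $n$ is covered by hypothesis. So Proposition 4 applies and gives a contradiction.

Now let $Y$ be a dendrite, and assume $(a_1')$. We may suppose that $Y$ is not a point. Then $Y$ is one-dimensional and acyclic, and its connected open subsets are path-connected. For each $y$, the set $\Phi(L_r(y))$ is non-empty and does not contain $y$. Let $G(y)$ be the union of the components of $Y\setminus\{y\}$ which meet it.

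The multifunction $\Phi$ is upper semicontinuous, with connected values, so it maps connected sets onto connected sets. Thus, whenever $L_r(y)$ is connected, $G(y)$ is a single component and $\tilde H_0(G(y))=0$.

Moreover, the set $\Omega'=\{(z,y):z\in G(y)\}$ is open in $Y\times Y$. Indeed, let $z\in G(y)$. There are $x\in L_r(y)$ and a path $P$ in $Y\setminus\{y\}$ joining $z$ to $\Phi(x)$. Take a connected open neighbourhood $U$ of $z$ with $y\notin\overline U$. For $y'$ near $y$, we have $x\in L_r(y')$ and $y'\notin P\cup\overline U$, whence $U\subseteq G(y')$.

We apply Proposition 4 with $Y$ in place of $X$, to the set $\Omega'$ and the multifunction $z\mapsto\{z\}$. It yields a point $y\in G(y)$, contrary to the definition of $G$. $\triangle$

*Proof of Theorem 2.* After discarding finitely many terms, we may suppose that every $Y_m$ has non-empty interior. Fix $m$ and write $B=Y_m$. We first show that $f$ has a saddle point on $X\times B$.

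For this purpose, we may take $X$ to be Hausdorff also when $n=1$. Indeed, in that case $(c_2)$ just says that $F(y)$ is connected for $y\in\operatorname{int}Y$. So all the hypotheses concerning $X\times B$ are preserved if we replace $X$ with its image under the continuous map $x\mapsto f(x,\cdot)|_B\in C(B)$, and $f$ with the evaluation map.

Fix $x_0\in X$ and $\rho>\max_Bf(x_0,\cdot)$. By $(a_2)$, some compact set $K$ contains $L_\rho(y)$ for all $y\in B$. Hence, for $y\in B$, the set $F(y)$ is a non-empty compact subset of $K$. Put
$$\Gamma=\Big\{(x,y,z)\in K\times B\times B:\ x\in F(y),\ f(x,z)=\max_Bf(x,\cdot)\Big\}.$$
This is a compact Hausdorff space, and the map $p:\Gamma\to B$, $p(x,y,z)=y$, is onto. By $(b_2)$ and Theorem A, $p^{-1}(y)$ has the same cohomology as $F(y)$. Put $U=\operatorname{int}B$ and $\Gamma_0=p^{-1}(\partial B)$. We claim that
$$p^*:\check H^n(B,\partial B)=H_c^n(U;\mathbf Q)\longrightarrow H^n_c(p^{-1}(U);\mathbf Q)=\check H^n(\Gamma,\Gamma_0)\tag{6}$$
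is injective. Here $H_c^*$ denotes sheaf cohomology with compact supports.

On $U$, consider the sheaves $\mathcal F^0=(p_*\mathbf Q)/\mathbf Q$ and $\mathcal F^k=R^kp_*\mathbf Q$ for $k\ge1$. Since $p$ is proper, the stalk of $\mathcal F^k$ at $y$ is $\check H^k(F(y))$. Let us check that
$$H_c^{n-k-1}(U;\mathcal F^k)=0\qquad(0\le k<n).\tag{7}$$
For $k=n-1$, the sheaf is zero, by $(c_2)$. Otherwise, put $j=n-k-1\ge1$ and extend $\mathcal F^k$ by zero to $B$. A class in the group (7) is then represented by an alternating Čech $j$-cocycle $(g_\sigma)$ on a finite open cover $(V_i)$ of $B$ ([6], II.5.10). The support of $g_\sigma$ is closed in $V_\sigma$. It lies in the set appearing in $(c_2)$, for which $\operatorname{rd}\le j-1$. By Proposition 1, the cocycle restricts to zero on a finer cover. This proves (7).

By (7) with $k=0$, the map $H^n_c(U;\mathbf Q)\to H_c^n(U;p_*\mathbf Q)$ is injective. Now consider the Leray spectral sequence
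$$E_2^{i,k}=H_c^i(U;R^kp_*\mathbf Q)\Longrightarrow H_c^{i+k}(p^{-1}(U);\mathbf Q).$$
The differentials arriving at position $(n,0)$ start from the positions $(n-k-1,k)$, $1\le k<n$, where the groups vanish by (7). So the edge map from $E_2^{n,0}$ is injective too. The composition of these two maps is (6), and the claim follows.

Suppose now that $y\ne z$ for every $(x,y,z)\in\Gamma$. Identify $(B,\partial B)$ with the unit ball and its boundary, through a homeomorphism. Let $w(x,y,z)$ be the point where the ray from $z$ through $y$ leaves the ball. Then $w:\Gamma\to\partial B$ is continuous and agrees with $p$ on $\Gamma_0$. The linear homotopy from $p$ to $w$ shows that the map (6) is zero. This is impossible, as $\check H^n(B,\partial B)=\mathbf Q$.

Hence $\Gamma$ contains a point $(x_m,y_m,y_m)$. This gives the desired saddle point, and
$$\max_{Y_m}f(x_m,\cdot)=\min_Xf(\cdot,y_m)\le\sup_Y\inf_Xf .$$

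We conclude as in Proposition 2.1 of [13]. Let $r$ be any real number greater than $\sup_Y\inf_Xf$. The sets $\{x:\max_{Y_m}f(x,\cdot)\le r\}$ are non-empty and closed, and form a non-increasing sequence. By $(a_2)$, they lie in a compact set, so they have a common point. Thus $\inf_X\sup_Yf\le r$, and (1) follows. $\triangle$

We end with an application of Theorem 1. In [12], a strict minimax inequality, with concave dependence on a real parameter, is shown to produce three critical points. The next result needs no concavity. It also links the dimension of the set of parameters obtained to the type of one of the critical points.

For a $C^1$ functional $g$, put $g^a=\{x:g(x)\le a\}$. The critical groups of an isolated critical point $u$ are $C_j(g,u)=H_j(g^{g(u)},g^{g(u)}\setminus\{u\})$.

**THEOREM 3.** - *Let $X$ be a real Banach space, $Y$ a compact Hausdorff space of finite dimension $n$, and $f:X\times Y\to\mathbf R$ an upper semicontinuous function satisfying $(b_1)$. Suppose that each $f(\cdot,y)$ is $C^1$, is bounded below and satisfies the Palais–Smale condition, and that*
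$$\sup_Y\inf_Xf<\inf_X\sup_Yf .$$
*Then there are $j\in\{1,\dots,n\}$ and a compact set $Z\subseteq Y$, with $\dim Z\ge j$, such that $f(\cdot,y)$ has at least three critical points for every $y\in Z$. Moreover, if $y\in Z$ and $f(\cdot,y)$ has only finitely many critical points, one of them has a non-zero $j$-th critical group.*

PROOF. The space $X$ is contractible, and $x\mapsto\sup_Yf(x,\cdot)$ is lower semicontinuous. So, by Theorem 1, condition $(a_1)$ fails. That is, there are $r\in\mathbf R$, $j\in\{1,\dots,n\}$ and a compact set $Z$, with $\dim Z\ge j$, such that $\tilde H_{j-1}(L_r(y))\ne0$ for all $y\in Z$.

Fix $y\in Z$, and suppose that $g=f(\cdot,y)$ has finitely many critical points. A non-bounding cycle of $L_r(y)$ lies in $g^a$ for some regular value $a<r$. Hence
$$H_j(X,g^a)\cong\tilde H_{j-1}(g^a)\ne0 .$$
For every $q$, the Morse inequalities ([4], Chapter I, §4) give
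$$\dim H_q(g^a)\le\sum_{g(u)<a}\dim C_q(g,u),\qquad \dim H_q(X,g^a)\le\sum_{g(u)>a}\dim C_q(g,u),$$
where $u$ runs over the critical points. By the second inequality, there is a critical point above the level $a$ with $C_j(g,u)\neq0$.

The functional $g$ also has a global minimum, whose critical groups are $\mathbf Q$ in degree $0$ and zero otherwise. If this were the only critical point below the level $a$, the first inequality would give $\tilde H_{j-1}(g^a)=0$. So at least two critical points lie below that level. $\triangle$

For instance, take $X=\mathbf R^n$, $Y=\mathbb B^n$ and
$$f(x,y)=\|x\|^2-\mu\,h(\Psi(x)-y),\qquad\Psi(x)=\frac{x}{\sqrt{1+\|x\|^2}},$$
where $\mu>0$ and $h\geq0$ is any $C^1$ function vanishing exactly at $0$. Each $f(\cdot,y)$ is coercive. The only global maximum of $f(x,\cdot)$ is $\Psi(x)$, so $\inf_X\sup_Yf=0$. Testing with two fixed distinct points of $X$ shows that $\sup_Y\inf_Xf<0$ for large $\mu$, and then Theorem 3 applies.

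**REMARK 4.** - Remark 2 of [14] asks whether Theorem 3 of that paper remains true when $0\in K$. There, $K$ is a compact convex subset of an inner product space, $g:\bigcup_{\lambda\in\mathbf R}\lambda K\to K$ is continuous, $\alpha\in\mathbf R$, $0<c<\|g(0)\|$, and the hypotheses include the implications
$$\langle x,g(x)\rangle=\alpha\ \Longrightarrow\ \|g(x)\|<c,$$
$$g(x)\ne0,\quad c^2\langle x,g(x)\rangle=\alpha\|g(x)\|^2\ \Longrightarrow\ \|g(x)\|\ge c .$$
The answer is affirmative, but only because these conditions are incompatible, whether or not $0\in K$. By Schauder's theorem, there is $u\in K$ with $u=g(x)$, where $x=\alpha u/\max\{c^2,\|u\|^2\}$. Since $g(0)\ne0$, we have $u\neq0$. The point $x$ violates the first implication if $\|u\|\ge c$, and the second if $\|u\|<c$.

## References

[1] T. BANAKH and R. CAUTY, *A homological selection theorem implying a division theorem for Q-manifolds*, Banach Center Publ., **77** (2007), 11-22.

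[2] E. G. BEGLE, *A fixed point theorem*, Ann. of Math., **51** (1950), 544-550.

[3] D. G. BOURGIN, *Fixed point and min-max theorems*, Pacific J. Math., **45** (1973), 403-412.

[4] K.-C. CHANG, *Infinite dimensional Morse theory and multiple solution problems*, Birkhäuser, 1993.

[5] G. DEBREU, *A social equilibrium existence theorem*, Proc. Nat. Acad. Sci. U.S.A., **38** (1952), 886-893.

[6] R. GODEMENT, *Topologie algébrique et théorie des faisceaux*, Hermann, 1958.

[7] L. GÓRNIEWICZ, *Topological fixed point theory of multivalued mappings*, 2nd ed., Springer, 2006.

[8] H. KÖNIG, *A general minimax theorem based on connectedness*, Arch. Math. (Basel), **59** (1992), 55-64.

[9] J. F. McCLENDON, *Minimax theorems for ANR's*, Proc. Amer. Math. Soc., **90** (1984), 149-154.

[10] E. MICHAEL, *Continuous selections and finite-dimensional sets*, Pacific J. Math., **87** (1980), 189-197.

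[11] B. RICCERI, *Some topological mini-max theorems via an alternative principle for multifunctions*, Arch. Math. (Basel), **60** (1993), 367-377.

[12] B. RICCERI, *On a three critical points theorem*, Arch. Math. (Basel), **75** (2000), 220-226.

[13] B. RICCERI, *On a minimax theorem: an improvement, a new proof and an overview of its applications*, Minimax Theory Appl., **2** (2017), 99-152.

[14] B. RICCERI, *Minimax theorems in a fully non-convex setting*, arXiv:1812.06826 (2018).

[15] M. SION, *On general minimax theorems*, Pacific J. Math., **8** (1958), 171-176.

[16] E. G. SKLYARENKO, *Some applications of the theory of sheaves in general topology*, Russian Math. Surveys, **19** (1964), no. 6, 41-62.

[17] E. H. SPANIER, *Algebraic topology*, McGraw-Hill, 1966.

[18] V. V. USPENSKIJ, *A selection theorem for C-spaces*, Topology Appl., **85** (1998), 351-374.

[19] V. VALOV, *Homological selections and fixed-point theorems*, arXiv:1605.03265 (2016).
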